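# Corrected Martingale Residual Process for Optimal Model Averaging in High-Dimensional Cox Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging many small Cox models is a natural way to predict survival from high-dimensional covariates. He et al. (2020) proposed three cross-validation (CV) criteria for this purpose and stated that they are asymptotically optimal for the squared error of the integrated intensity. We show that their conditions are contradictory and that all three criteria can have an unbounded loss ratio. We then construct a corrected residual process for the same losses and candidates. Its weights satisfy an oracle inequality with leading constant tending to one, simultaneously over all prediction horizons. With $K_n$ candidates, asymptotic optimality holds once the oracle loss dominates $\min(K_n,n^{1/2})+\ell_n$, up to logarithmic factors, when the candidates have bounded size and relative risks. Here $\ell_n$ measures the complexity of the at-risk probabilities. The earlier threshold exceeded $K_n^2n^{1/2}$. The candidates may be screened on the same data and may be exponentially many. Lower bounds show that both terms of the threshold are needed. For the supremum loss, horizon-specific weights attain constant one, while the best possible constant for a single weight vector is two.

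**Keywords:** Asymptotic Optimality, Censored Data, Lower Bound, Martingale Residual, Model Averaging, Oracle Inequality

## 1. Introduction

When predictors outnumber subjects, no single Cox model is likely to be correct, and it is attractive to combine many small ones. A choice of weights is called asymptotically optimal if its loss, divided by the loss of the best weights, tends to one. Hansen and Racine (2012) proved this property for delete-one CV in linear regression, and Ando and Li (2014) let the weights range over the unit hypercube. He et al. (2020) carried the programme to Cox regression. Their Theorems 1–3 assert optimality for the end-time, integrated and supremum versions of the squared error of the integrated intensity.

Later work permits more candidates but concerns other losses. He et al. (2023) used a concordance criterion. Wan et al. (2025) allowed exponentially many models for convex losses of an observed response. Their optimality condition requires a total oracle excess risk above $\{nd\log(pK_n)\}^{1/2}$ for $d$-sparse candidates. Yu et al. (2026) gave finite-sample bounds for averages of Lasso-type estimators. For censored data, Gaïffas and Guilloux (2009) aggregated hazard rates, which Breslow estimators do not possess, and Munch and Gerds (2024) selected among learners by a Brier-type score. These methods optimize an observable score whose expectation defines the target. For the integrated intensity, we shall see that two laws can generate indistinguishable data and yet have different optimal weights.

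We first show that the theorems of He et al. (2020) are vacuous as stated, and false once the contradiction is removed. We then prove their intended end-time and integrated conclusions for new weights, under a much smaller threshold, and determine the optimal constant for the supremum loss. The method estimates *differences* of losses with small *relative* error. It uses a preliminary estimate of the at-risk probabilities, which may converge arbitrarily slowly. To our knowledge, these are the first non-vacuous optimality results for this loss.

Several tools are borrowed. The conditional expectation operator below comes from Ritov and Wellner (1988) and Efron and Johnstone (1990). Arranging that a nuisance error enters only through a product is the principle of orthogonal learning (Foster and Syrgkanis, 2023). The preliminary estimator adapts Yatracos (1985) and the disagreement idea of Amortila et al. (2024). We use Maurey's sampling argument (Pisier, 1981) as in convex aggregation (Tsybakov, 2003; Lecué, 2013), and the self-regularizing effect of nonnegative weights (Slawski and Hein, 2013). The hidden signs in the lower bounds are in the spirit of Robins and Ritov (1997).

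Section 2 explains the bias of CV and constructs the weights. Section 3 gives the upper and lower bounds, Section 4 treats computation, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Model Averaging Cox Regression

### 2.1 Candidate Cox Models and Loss

Scale the study period to $[0,1]$. We observe $n$ independent copies $(X_i,\Delta_i,\mathbf Z_i)$ of the follow-up time, failure indicator and $p$-vector of covariates. Failure and censoring are independent given the covariates, and follow-up stops at time 1. The law may depend on $n$.

Let $N_i(t)=\Delta_iI(X_i\le t)$ and $Y_i(t)=I(X_i\ge t)$. Given $\mathbf Z_i$, let $\lambda_i$ be the failure hazard and $\alpha_i$ the sum of the failure and censoring hazards before time 1. Put
$$\Lambda_i(t)=\int_0^t\lambda_i,\qquad H_i(t)=\mathbb P(X_i\ge t\mid \mathbf Z_i)=\exp\Big(-\int_0^t\alpha_i\Big).$$
The integrated intensity is $\mu_i(t)=\int_0^tY_i\lambda_i=\Lambda_i(X_i\wedge t)$, and $M_i=N_i-\mu_i$ is a martingale.

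A Cox candidate with coefficient estimate $\widehat\beta_k$ assigns to subject $i$ the cumulative hazard
$$G_{ik}(t)=e^{\mathbf Z_i^\top\widehat\beta_k}\widehat\Lambda_k(t),\qquad \widehat\Lambda_k(t)=\int_0^t\frac{\sum_j dN_j(u)}{\sum_jY_j(u)e^{\mathbf Z_j^\top\widehat\beta_k}}.\tag{1}$$
For $\omega\in\Omega_n=[0,1]^{K_n}$, let $G_{i\omega}=\sum_k\omega_kG_{ik}$. The loss process of He et al. (2020) is
$$L_n(\omega,t)=\sum_{i=1}^n\{\mu_i(t)-G_{i\omega}(X_i\wedge t)\}^2 .$$
For a probability measure $\phi$ on $[0,1]$, write $L_n^\phi(\omega)=\int L_n(\omega,t)\,d\phi(t)$. The point mass at 1 gives the end-time loss $L_n^{\rm E}$, and Lebesgue measure gives the integrated loss $L_n^{\rm I}$. The supremum loss is $L_n^{\rm S}(\omega)=\sup_tL_n(\omega,t)$. The infimum of a loss over $\Omega_n$ is called the oracle loss.

### 2.2 Bias of the Cross-Validation Process

He et al. (2020) replace $\mu_i$ by $N_i$ and $G_{ik}$ by its delete-one version. They minimize the end-time value, integral or supremum of the resulting process, obtaining the ECV, ICV and SCV weights. The proof of their Lemma 3 takes $(N_i-\mu_i)\mu_i$ to have mean zero. However, $\mu_i$ depends on $X_i$, and
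$$\mathbb E\{N_i(t)\mu_i(t)\}=\mathbb E\int_0^t\Lambda_i\,dN_i=\mathbb E\int_0^t\Lambda_iY_i\,d\Lambda_i=\tfrac12\mathbb E\mu_i(t)^2 .$$
Least squares therefore gives even the true model weight $1/2$.

To state the consequences, recall their notation:
$$R_n=\mathbb E(L_n\mid \mathbf Z_1,\dots,\mathbf Z_n),\quad a_n=\inf_\omega\inf_{t\ge c_0}R_n(\omega,t),\quad a_n^*=\inf_\omega\sup_tR_n(\omega,t),$$
with a small $c_0>0$, and $\varrho_n=\exp\{\log^{2/3}(nK_n)\}$. Their conditions C1–C4 are regularity conditions. The other three are as follows.

- C5 states that $\mathbb P(\sup_{\omega,t}\|\mu(t)-\mu^0(t)\|\ge x)\le2\exp(-cn^{-1/2}K_n^{-2}x^2)$, where $\mu^0$ is the $\omega$-weighted sum of the limiting fitted intensities.
- C6 amounts to $K_n^2\varrho_n^2(n\log n)^{1/2}/a_n\to0$ in probability.
- C7, used for SCV only, states that $n/a_n^*\to0$ in probability.

**Proposition 1** *(a) Conditions C5 and C6 cannot hold together, and C7 never holds. (b) There is a sequence of laws with one misspecified Cox candidate, satisfying C1–C4 and C6, under which the ECV, ICV and SCV weights tend to $1/2$ and all three loss ratios tend to infinity in probability.*

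### 2.3 Working Hazards

Choose integers $J_n\to\infty$, for instance $J_n=\lceil\log\log n\rceil$. Let $\mathcal H_n\subset(0,1]^n$ be a finite set computed from the covariates. Its members serve as rough approximations to $(H_i(t))_{i\le n}$, and Proposition 2 gives constructions.

Put $q=\min\{n,\lceil J_n^4\log(n|\mathcal H_n|)\rceil\}$. For $f,f'\in\mathcal H_n$, let $S(f,f')$ index the $q$ largest coordinates of $f-f'$, with ties broken by index. Let $\mathcal S$ be the collection of these sets. At $t_j=j/J_n$, $0\le j\le J_n$, define
$$\widehat f_j\in\arg\min_{f\in\mathcal H_n}\ \max_{S\in\mathcal S}\Big|q^{-1}\sum_{i\in S}\{Y_i(t_j)-f_i\}\Big|.\tag{2}$$
The working hazard is $\widehat\alpha_i(u)=J_n\{\log(\widehat f_{j-1,i}/\widehat f_{j,i})\}_+$ for $u\in(t_{j-1},t_j]$. Set $\widehat H_i(t)=\exp(-\int_0^t\widehat\alpha_i)$. For a bounded function $g$ and $u\le t$, let
$$P_{it}g(u)=\frac{1}{\widehat H_i(u)}\Big\{\int_u^tg(x)\widehat\alpha_i(x)\widehat H_i(x)\,dx+g(t)\widehat H_i(t)\Big\}.$$
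This is the mean of $g(X_i\wedge t)$ given $X_i\ge u$ under the working hazard.

### 2.4 Optimal Weights

With $g_i=G_{i\omega}-G_{i\omega'}$, define the corrected residual process
$$Q_n(\omega,\omega',t)=\sum_{i=1}^n\Big[g_i(X_i\wedge t)^2-2\int_0^tP_{it}g_i(u)\{dN_i(u)-Y_i(u)\,dG_{i\omega'}(u)\}\Big].$$
It estimates $L_n(\omega,t)-L_n(\omega',t)$. Let $W_n=\{\omega\in\Omega_n:\|\omega\|_1\le J_n\}$. Starting from $\omega^{(0)}=0$, compute
$$\omega^{(l)}\in\arg\min_{\omega\in W_n}\int Q_n(\omega,\omega^{(l-1)},t)\,d\phi(t),\qquad l=1,\dots,\lceil\log_2n\rceil .\tag{3}$$
The last iterate is $\widehat\omega_\phi$, with special cases $\widehat\omega_{\rm E}$ and $\widehat\omega_{\rm I}$.

Weights that vary with the prediction time have been used before (Rizopoulos and Taylor, 2023). To define ours, let $\mathcal T$ consist of the observed failure times and the points $j/n$, $0\le j\le n$. Let $t^-$ be the last point of $\mathcal T$ not exceeding $t$. The horizon-specific weight $\widehat\omega(t)$ is $\widehat\omega_\phi$ with $\phi$ the point mass at $t^-$. If a single vector is wanted for the supremum loss, take
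$$\widehat\omega_{\rm S}\in\arg\min_{\omega\in W_n}\max_{t\in\mathcal T}Q_n(\omega,\widehat\omega(t),t).$$

## 3. Theory of Optimality

We abbreviate "with probability tending to one" to w.h.p. The sequences in the following conditions are nonrandom.

**A1** There are a constant $B\ge1$ and a nondecreasing function $\varpi$ with $\varpi(0+)=0$, both free of $n$, such that $1/B\le\lambda_i\le\alpha_i\le B$ and $|\alpha_i(t)-\alpha_i(s)|\le\varpi(|t-s|)$.

**A2** Each candidate is of one of two kinds.

- It has the form (1), with $\widehat\beta_k$ supported on one of $m_n$ prespecified index sets of size at most $d_n$. W.h.p., $|\mathbf Z_i^\top\widehat\beta_k|\le\log\rho_n$ for all $i$ and all such $k$. Here $m_n,d_n,\rho_n\ge1$.
- It is a prespecified conditional cumulative hazard whose hazard rate lies in $[1/B,B]$.

**A3** W.h.p., $\log(n|\mathcal H_n|)\le\ell_n$ and $\sup_t\min_{f\in\mathcal H_n}\max_i|H_i(t)-f_i|\le\varepsilon_n$, where $J_n\varepsilon_n\to0$.

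Condition A1 imposes no model on the covariate effects. In A2, both $\widehat\beta_k$ and its support may depend on the data in any way. Screening is covered by allowing all sets of size at most $d_n$, so that $\log m_n\le d_n\log(p+1)$. No eigenvalue condition or limiting coefficient is needed. Condition A3 can always be met by a full grid with $\ell_n=O(n\log J_n)$, so its role is to define the complexity $\ell_n$. Put
$$r_n=\log(K_nm_n)+d_n\log n,\qquad \psi_n=\min\{K_nr_n,(nr_n)^{1/2}\},$$
$$\xi_n=J_n^7\rho_n^8(\psi_n+\ell_n),\qquad \eta_n=J_n\varepsilon_n+J_n^{-1}+\varpi(J_n^{-1})\to0 .$$

**Theorem 1** *Assume A1–A3 and $\xi_n\le n$. There are constants $C,\delta_0>0$, depending only on $B$, with the following property. For every nonrandom $\delta_n\in[\eta_n,\delta_0]$, w.h.p. and simultaneously for all $\phi$ and all $t\in[0,1]$,*
$$L_n^\phi(\widehat\omega_\phi)\le(1+C\delta_n)\inf_{\Omega_n}L_n^\phi+C\xi_n/\delta_n,\tag{4}$$
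$$L_n(\widehat\omega(t),t)\le(1+C\delta_n)\inf_{\omega\in\Omega_n}L_n(\omega,t)+C\xi_n/\delta_n,\tag{5}$$
$$L_n^{\rm S}(\widehat\omega_{\rm S})\le(2+C\delta_n)\inf_{\Omega_n}L_n^{\rm S}+C\xi_n/\delta_n.\tag{6}$$

Theorem 1 applies whether or not some candidate is correct. It yields asymptotic optimality as follows.

**Theorem 2** *Assume A1–A3. Each statement below holds if its denominator, divided by $\xi_n$, tends to infinity in probability:*
$$\frac{L_n^{\rm E}(\widehat\omega_{\rm E})}{\inf_{\Omega_n}L_n^{\rm E}}=1+o_p(1),\qquad \frac{L_n^{\rm I}(\widehat\omega_{\rm I})}{\inf_{\Omega_n}L_n^{\rm I}}=1+o_p(1),$$
$$\frac{\sup_tL_n(\widehat\omega(t),t)}{\inf_{\Omega_n}L_n^{\rm S}}\le1+o_p(1),\qquad \frac{L_n^{\rm S}(\widehat\omega_{\rm S})}{\inf_{\Omega_n}L_n^{\rm S}}\le2+o_p(1).$$

The complexity $\ell_n$ is small in two broad situations.

**Proposition 2** *Assume A1. In each case below there is an explicit $\mathcal H_n$ satisfying A3 with $\varepsilon_n=O(J_n^{-2})$.*

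*(a) Censoring is independent of the covariates, all candidates are of the first kind in A2, and $J_n^3\rho_n^2\le n$. W.h.p., some $\omega\in W_n$ satisfies $\max_i\sup_t|\Lambda_i(t)-G_{i\omega}(t)|\le J_n^{-2}$. Then $\ell_n=O(J_n^6\rho_n^4r_n\log n)$.*

*(b) For a fixed $s$, $H_i(t)=F_t(\mathbf Z_i^\top\beta_1,\dots,\mathbf Z_i^\top\beta_s)$, with unknown $B$-Lipschitz functions $F_t:\mathbb R^s\to[0,1]$ and unknown vectors satisfying $\|\beta_j\|_1\le B$. W.h.p., $\max_{i,j}|Z_{ij}|\le\zeta_n$, where $\zeta_n\ge1$. Then $\ell_n=O\{(\zeta_nJ_n^2)^{s+2}\log n\log(2p)\}$.*

Case (a) asks only that some average approach the truth uniformly, at a rate as slow as the user's choice of $J_n$ permits. Case (b) allows dense coefficients, nonproportional hazards, covariate-dependent censoring and candidates that stay far from the truth.

In the setting of He et al. (2020), the covariates are sub-Gaussian and the candidates have bounded size and coefficients. A union bound then gives $\log\rho_n=O\{\log^{1/2}(nK_n)\}$. With $J_n=\lceil\log\log n\rceil$, our threshold is $\xi_n=o\{\varrho_n(K_n+\ell_n)\}$, against $K_n^2\varrho_n^2(n\log n)^{1/2}$ in C6. We impose it on the realized oracle loss, whereas C6 concerns the conditional risk.

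For a more explicit form, suppose that the covariates, $d_n$ and $\|\widehat\beta_k\|_1$ are bounded, and that $\log(npK_n)\le n$. With the same $J_n$ and arbitrary screening, either case of Proposition 2 gives
$$\xi_n=O\Big[(\log n)^2\min\big\{K_n\log(npK_n),\ \{n\log(npK_n)\}^{1/2}\big\}\Big].$$
An oracle loss of order $n$ thus permits $\log(pK_n)=o(n/\log^4n)$. Condition C6 forces $K_n=o(n^{1/4})$.

For the lower bounds, a *rule* is any map $\check\omega$ from the data to $\Omega_n$. Each family below satisfies A1–A3 with $J_n=\lceil\log\log n\rceil$ and $\rho_n=O(1)$, and has no censoring before time 1. The conclusions hold for all large $n$.

**Theorem 3** *Let $L$ be either $L_n^{\rm E}$ or $L_n^{\rm I}$. In each part, $c>0$ does not depend on $n$ or on the rule.*

*(a) Let $\log n\le\nu_n\le n$. There is a family with $K_n=2$, $\ell_n=O(\nu_n)$ and oracle loss w.h.p. of exact order $\nu_n$, such that every rule satisfies*
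$$\mathbb P\{L(\check\omega)\ge(1+c)\inf_{\Omega_n}L\}\ge1/3$$
*under some member. For $\nu_n=n$, this also holds with a single candidate fitted by partial likelihood.*

*(b) For any $K_n\ge2$, there is a family with $\ell_n=O(\log n)$ and oracle loss zero, such that every rule satisfies $\mathbb P\{L(\check\omega)\ge c\min(K_n,n^{1/2})\}\ge1/16$ under some member.*

*(c) For any $\epsilon\in(0,1)$, there is a family with fixed $K_n$, $\ell_n=O(\log n)$ and $\inf L_n^{\rm S}$ w.h.p. of exact order $n^{3/4}$, such that every rule satisfies*
$$\mathbb P\{L_n^{\rm S}(\check\omega)\ge(2-\epsilon)\inf_{\Omega_n}L_n^{\rm S}\}\ge1-\epsilon$$
*under some member.*

Parts (a) and (b) show that both terms of $\xi_n$ are needed, up to logarithmic factors. Part (c) shows that the constant 2 in (6) is exact.

## 4. Computation

The objective in (3) has the form
$$(\omega-\omega')^\top A_1(\omega-\omega')-2(\omega-\omega')^\top(a-A_2\omega'),$$
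where $A_1$ is the Gram matrix of the fitted integrated intensities. The quantities $A_1$, $A_2$ and $a$ are computed once. Given the working hazards, $\widehat\omega_\phi$ therefore requires $\lceil\log_2n\rceil$ convex quadratic programs and no refitting of any Cox model. The program for $\widehat\omega_{\rm S}$ is also convex.

Step (2) is a finite search, polynomial in $n$ and $|\mathcal H_n|$. In the bounded setting after Proposition 2, it takes quasi-polynomial time when $p$ and $K_n$ are polynomial in $n$.

## 5. Remarks

Condition A3, and the regularity of the hazards in A1, are not among the assumptions of He et al. (2020). Theorem 3(a) shows that a restriction such as A3 is unavoidable, even for fitted Cox models. We do not claim that A1 is minimal.

Apart from the last assertion of Theorem 3(a), the lower bounds use prespecified candidates. They establish sharpness over the class allowed by A2. They leave open whether partial likelihood fits admit a smaller dependence on $K_n$, or a supremum constant below two.

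The search in (2) is a theoretical construction, and we have not studied numerical performance. Any working hazard satisfying the conclusion of Lemma 1 may replace it, since the proofs use nothing else about it.

## Appendix. Theoretical Proofs

We drop most subscripts $n$ and take $n$ large. The letters $c,C$ denote positive constants.

Lemmas 1–5 assume the hypotheses of Theorem 1, and their constants depend only on $B$. They are proved conditionally on covariates satisfying the bounds in A3, so the subjects remain independent. An object is *fixed* if it is determined by the covariates and the true law. An *array* is an $n$-tuple of functions on $[0,1]$. Put
$$b=J\rho^4,\qquad x=\psi+J^5\ell .$$
Then $b^2x\le\xi\le n$, which implies $\log n\le r\le\psi\le x$ and $J,\rho\le n$.

**Lemma 1** *The array $\widehat\alpha$ belongs to a fixed set of cardinality at most $e^{Cx}$. W.h.p., $\sup_u|\widehat\alpha_i(u)-\alpha_i(u)|\le C\eta$ for all but $Cx$ subjects.*

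**Proof** There are at most $|\mathcal H|^{J+1}$ possible arrays. Since $|\mathcal S|\le|\mathcal H|^2$, Hoeffding's inequality and a union bound give, w.h.p.,
$$\max_j\max_{S\in\mathcal S}\Big|q^{-1}\sum_{i\in S}\{Y_i(t_j)-H_i(t_j)\}\Big|\le2J^{-2}.$$
Put $\gamma=\varepsilon+2J^{-2}$, and let $f^\circ$ be the approximation in A3 at $t_j$. The criterion (2) is at most $\gamma$ at $f^\circ$, hence also at $\widehat f_j$.

It follows that the mean of $\widehat f_j-f^\circ$ over $S(\widehat f_j,f^\circ)$ is at most $2\gamma$. Every coordinate outside that set is therefore at most $2\gamma$. The same holds for $f^\circ-\widehat f_j$. Thus, apart from $2q(J+1)\le Cx$ subjects, $|\widehat f_{j,i}-H_i(t_j)|\le3\gamma$ for all $j$.

Since $H_i\ge e^{-B}$, for the remaining subjects $\widehat\alpha_i$ is within $CJ\gamma$ of the average of $\alpha_i$ on each interval $(t_{j-1},t_j]$. That average is within $\varpi(1/J)$ of $\alpha_i$. ∎

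**Lemma 2** *There are a fixed set $\mathcal V\subset[-\log\rho,\log\rho]^n$ and a fixed set $\mathcal D$ of arrays, each of cardinality at most $e^{Cr}$, with the following properties. The components of arrays in $\mathcal D$ vanish at zero and are $C\rho^2$-Lipschitz. W.h.p., for every $k$ there are $G_k^\circ\in\mathcal D$ and $v\in\mathcal V$ such that*
$$G_{ik}=G^\circ_{ik}+e^{v_i}\chi_k+\widetilde\chi_{ik},\qquad \|\chi_k\|_\infty\le C\rho^3(r/n)^{1/2},\qquad\|\widetilde\chi_{ik}\|_\infty\le C\rho^2/n,\tag{7}$$
*and $G_{ik}(1)\le C\rho^2$ for all $i$.*

**Proof** For one index set, the vectors $(\mathbf Z_i^\top\beta)_{i\le n}$ of maximum norm at most $\log\rho$ form a ball in a space of dimension at most $d$. This ball contains a $1/n$-net of size at most $(1+2n\log\rho)^d$. Let $\mathcal V$ be the union of these nets.

Write $\bar N=n^{-1}\sum_iN_i$ and $\bar S_v=n^{-1}\sum_iY_ie^{v_i}$, with means $F$ and $s_v$. Then $F$ is $B$-Lipschitz, $s_v$ is $B\rho$-Lipschitz, and $s_v\ge e^{-B}/\rho$. Put $\Lambda_v^\circ(t)=\int_0^tdF/s_v$. Let $\mathcal D$ consist of the arrays $(e^{v_i}\Lambda^\circ_v)_i$ for $v\in\mathcal V$, together with the prespecified candidates. For the latter, (7) holds with zero errors.

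Hoeffding's inequality at the times $j/n$, followed by monotonicity, gives w.h.p.
$$\|\bar N-F\|_\infty\le C(r/n)^{1/2},\qquad\max_{v\in\mathcal V}\|\bar S_v-s_v\|_\infty\le C\rho(r/n)^{1/2},\qquad\sum_iY_i(1)\ge ne^{-B}/2.$$
Let $\widehat v=(\mathbf Z_i^\top\widehat\beta_k)_i$, and choose $v\in\mathcal V$ within $1/n$ of it. Then $\bar S_{\widehat v}\ge e^{-B}/(2\rho)$, so $\widehat\Lambda_k(1)\le2e^B\rho$. Since $1/s_v$ is monotone, integration by parts yields
$$\|\widehat\Lambda_k-\Lambda_v^\circ\|_\infty\le\|1/\bar S_{\widehat v}-1/s_v\|_\infty+2\|\bar N-F\|_\infty\|1/s_v\|_\infty\le C\rho^3(r/n)^{1/2}.$$
Take $\chi_k=\widehat\Lambda_k-\Lambda^\circ_v$ and $\widetilde\chi_{ik}=(e^{\widehat v_i}-e^{v_i})\widehat\Lambda_k$. ∎

For an array $f$, write $\|f\|_t^2=\sum_if_i(X_i\wedge t)^2$. Thus $L_n(\omega,t)=\|\Lambda-G_\omega\|_t^2$.

**Lemma 3** *W.h.p., $\inf_WL^\phi_n\le\inf_\Omega L^\phi_n+2B^2$ for all $\phi$, and $\inf_WL_n^{\rm S}=\inf_\Omega L_n^{\rm S}$.*

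**Proof** For a Cox candidate, (1) gives $\sum_iG_{ik}(X_i\wedge t)=\sum_iN_i(t)$, whose mean is at least $nte^{-B}/B$. Apply Chernoff's bound at the times $2^jn^{-1/2}$ and use monotonicity. W.h.p., this sum is then at least $cnt$ for all $t\in[n^{-1/2},1]$. For a prespecified candidate the same bound follows from $\sum_iY_i(1)\ge cn$. By the Cauchy–Schwarz inequality,
$$\|G_\omega\|_t^2\ge c^2nt^2\|\omega\|_1^2\qquad(\omega\in\Omega,\ t\ge n^{-1/2}).$$

A minimizer $\omega$ of $L_n^\phi$ satisfies $\int\|G_\omega\|_t^2\,d\phi\le4L_n^\phi(0)\le4nB^2\int t^2d\phi$. If $\int t^2d\phi\ge2/n$, at least half of this integral comes from $t\ge n^{-1/2}$, and hence $\|\omega\|_1\le C\le J$. Otherwise $L_n^\phi(0)\le2B^2$, and $0\in W$.

A minimizer of $L_n^{\rm S}$ satisfies $\|G_\omega\|_t^2\le4nB^2$ at $t=1$, so it also lies in $W$. ∎

For arrays $g$ and $D$, put $h_i=P_{it}g_i$ and define
$$E_i=(g_i-h_i)(X_i\wedge t)\,D_i(X_i\wedge t)-\int_0^{X_i\wedge t}(g_i-h_i)D_i\widehat\alpha_i\,du,$$
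$$\mathcal E_t(g,D)=\sum_iE_i,\qquad\mathcal M_t(g)=\sum_i\int_0^th_i\,dM_i .$$
The form $\mathcal E_t$ is bilinear and $\mathcal M_t$ is linear.

**Lemma 4** *If $D_i$ is right-continuous, has bounded variation and vanishes at zero, then*
$$E_i=g_i(X_i\wedge t)D_i(X_i\wedge t)-\int_0^{X_i\wedge t}h_i\,dD_i.\tag{8}$$
*With $g=G_\omega-G_{\omega'}$ and $D=\Lambda-G_{\omega'}$,*
$$Q_n(\omega,\omega',t)-L_n(\omega,t)+L_n(\omega',t)=2\{\mathcal E_t(g,D)-\mathcal M_t(g)\}.\tag{9}$$
*If $g$, $D$ and $\widehat\alpha$ are fixed, then*
$$\mathbb EE_i=\int_0^t(g_i-h_i)D_i(\alpha_i-\widehat\alpha_i)H_i\,du.\tag{10}$$

**Proof** The function $h_i$ is absolutely continuous, with $h_i'=\widehat\alpha_i(h_i-g_i)$ and $h_i(t)=g_i(t)$. Integration by parts gives (8).

For (9), expand $L_n(\omega,t)=\|D-g\|_t^2$, substitute $dN_i-Y_i\,dG_{i\omega'}=dM_i+Y_i\,dD_i$, and use (8).

For (10), the first term of $E_i$ vanishes when $X_i\ge t$, and $X_i$ has density $\alpha_iH_i$ on $[0,t)$. The mean of the second term follows from $\mathbb EY_i=H_i$. ∎

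The bias (10) is a product of $g$, $D$ and the error of the working hazard. This is why no rate is required of $\widehat\alpha$.

**Lemma 5** *Let $\delta\in[\eta,1]$ be nonrandom. W.h.p., for all $\omega,\omega'\in W$ and $t\in[0,1]$,*
$$|Q_n(\omega,\omega',t)-L_n(\omega,t)+L_n(\omega',t)|\le C\delta\{L_n(\omega,t)+L_n(\omega',t)\}+C\xi/\delta .$$

**Proof** *Step 1: exceptional subjects.* In each possible array $\widehat\alpha$, replace $\widehat\alpha_i$ by $\alpha_i$ whenever the bound $C\eta$ of Lemma 1 fails. The modified arrays form a fixed set $\mathcal P$ of cardinality at most $e^{Cx}$.

For any nonnegative working hazard, $\|P_{it}g\|_\infty\le\|g\|_\infty$. Also $G_{i\omega}(1)\le Cb$ on $W$ by Lemma 2. Each replacement therefore changes $Q_n$ by at most $Cb^2$, and w.h.p. the total change is at most $Cb^2x\le C\xi$. It suffices to prove the bound uniformly over $\widehat\alpha\in\mathcal P$. From now on, $|\widehat\alpha_i-\alpha_i|\le C\eta\le1$ for every $i$.

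Define
$$|f_i|_t^2=\int_0^tf_i^2\,du+f_i(t)^2,\qquad[f]_t^2=\sum_i|f_i|_t^2,\qquad\mathcal N_t(f)^2=[f]_t^2+\|f\|_t^2.$$
For fixed $f$, A1 gives $c|f_i|_t^2\le\mathbb Ef_i(X_i\wedge t)^2\le C|f_i|_t^2$. The definition of $P_{it}$ gives $\sup_u|h_i(u)|\le C|g_i|_t$. Hence, for every sample,
$$|\mathcal E_t(g,D)|\le C\mathcal N_t(g)\mathcal N_t(D).\tag{11}$$

*Step 2: a finite class.* Consider $G^\circ=\sum_k\omega_kG_k^\circ$ with $\omega\in W$ and arbitrary $G_k^\circ\in\mathcal D$. Draw $s$ independent arrays, each equal to $JG_k^\circ$ with probability $\omega_k/J$ and to zero otherwise. Their average $G^\sharp$ has mean $G^\circ$ and pointwise variance at most $Cb^2/s$.

If $\psi=(nr)^{1/2}$, take $s=\lceil(n/r)^{1/2}\rceil$. There are then at most $(|\mathcal D|+1)^s$ possible averages. Otherwise $\psi=Kr$, and we take $s=n$. There are then at most $\{|\mathcal D|(n+1)\}^K$ possible averages.

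In both cases the averages lie in a fixed set $\mathcal C$ with $\log|\mathcal C|\le C\psi$. Their components vanish at zero and are $Cb$-Lipschitz. Writing $\mathbb E^\sharp$ for expectation over the draws with the data held constant, we have
$$\mathbb E^\sharp\mathcal N_t(G^\sharp-G^\circ)^2\le Cb^2\psi.\tag{12}$$

*Step 3: concentration on the finite class.* Fix $G,G'\in\mathcal C$, $\widehat\alpha\in\mathcal P$ and $t=j/n$. Put $g=G-G'$ and $D=\Lambda-G'$.

The variables $E_i$ and $D_i(X_i\wedge t)^2$ are bounded by $Cb^2$ and have second moments at most $Cb^2|D_i|_t^2$. The variables $\int_0^th_i\,dM_i$ are centered and bounded by $C|g_i|_t\le Cb$. By (10), $|\sum_i\mathbb EE_i|\le C\eta[g]_t[D]_t$. Bernstein's inequality and a union bound over at most $e^{Cx}$ choices show that, w.h.p., for all of them,
$$|\mathcal E_t(g,D)-\mathcal M_t(g)|\le C\eta[g]_t[D]_t+Cbx^{1/2}([g]_t+[D]_t)+Cb^2x,$$
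$$\|D\|_t^2\ge c[D]_t^2-Cbx^{1/2}[D]_t-Cb^2x .$$
Use $[g]_t\le[\Lambda-G]_t+[\Lambda-G']_t$ and $2yz\le\delta y^2+z^2/\delta$. We obtain
$$[\Lambda-G]_t^2\le C\|\Lambda-G\|_t^2+C\xi,\tag{13}$$
$$|\mathcal E_t(G-G',\Lambda-G')-\mathcal M_t(G-G')|\le C\delta(\|\Lambda-G\|_t^2+\|\Lambda-G'\|_t^2)+C\xi/\delta.\tag{14}$$

*Step 4: all horizons.* Each interval $(j/n,(j+1)/n]$ contains at most $B$ failures in expectation. By Chernoff's bound, w.h.p. each contains at most $C\log n$.

Let $t'=\lfloor nt\rfloor/n$. Since $P_{it}$ is a conditional expectation and $g_i$ is $Cb$-Lipschitz, $|P_{it}g_i-P_{it'}g_i|\le Cb/n$ on $[0,t']$. By (8), replacing $t'$ by $t$ changes $\mathcal E$ by at most $Cb^2$. It changes the squared norms by at most $Cb^2$, and $\mathcal M$ by at most $Cb\log n$. Thus (13) and (14) hold for all $t$.

*Step 5: all weights.* Let $G^\sharp$ and $G'^\sharp$ be independent averages from Step 2, with means $G_\omega^\circ$ and $G^\circ_{\omega'}$. Put $g^\circ=G_\omega^\circ-G^\circ_{\omega'}$, $D^\circ=\Lambda-G^\circ_{\omega'}$ and $\Gamma=G'^\sharp-G^\circ_{\omega'}$. Bilinearity gives
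$$\mathbb E^\sharp\mathcal E_t(G^\sharp-G'^\sharp,\Lambda-G'^\sharp)=\mathcal E_t(g^\circ,D^\circ)+\mathbb E^\sharp\mathcal E_t(\Gamma,\Gamma).$$
The last term is at most $C\xi$ in absolute value, by (11) and (12). Moreover, $\mathcal M_t$ commutes with $\mathbb E^\sharp$, and $\mathbb E^\sharp\|\Lambda-G^\sharp\|_t^2\le\|\Lambda-G^\circ_\omega\|_t^2+C\xi$.

Apply $\mathbb E^\sharp$ to (13) and (14), and use Jensen's inequality on their left sides. Both inequalities then extend to all $G^\circ_\omega$ and $G^\circ_{\omega'}$, with larger constants.

*Step 6: the fitted candidates.* Take $G_k^\circ$ from Lemma 2 and put $e_\omega=G_\omega-G_\omega^\circ$. By (7), $\mathcal N_t(e_\omega)^2\le Cb^2r\le C\xi$. With (13), this gives
$$\mathcal N_t(\Lambda-G^\circ_\omega)^2\le CL_n(\omega,t)+C\xi.$$
For $g$ and $D$ as in (9), inequality (11) now yields
$$|\mathcal E_t(g,D)-\mathcal E_t(g^\circ,D^\circ)|\le C\xi^{1/2}\{\mathcal N_t(g^\circ)+\mathcal N_t(D^\circ)\}+C\xi\le C\delta\{L_n(\omega,t)+L_n(\omega',t)\}+C\xi/\delta.$$

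It remains to bound $\mathcal M_t(e_\omega)$. For $v\in\mathcal V$ and $\widehat\alpha\in\mathcal P$, put $V_i(u)=\widehat H_i(u)\int_0^udM_i/\widehat H_i$. These processes are independent, centered and bounded by $1+B$. For any bounded $\chi$, Fubini's theorem gives
$$\mathcal M_t\{(e^{v_i}\chi)_i\}=\int_0^t\chi(u)\sum_ie^{v_i}\widehat\alpha_i(u)V_i(u)\,du+\chi(t)\sum_ie^{v_i}V_i(t).$$
W.h.p., uniformly over $\mathcal V\times\mathcal P$,
$$\int_0^1\Big|\sum_ie^{v_i}\widehat\alpha_iV_i\Big|\,du+\sup_t\Big|\sum_ie^{v_i}V_i(t)\Big|\le C\rho(nx)^{1/2}.$$
Indeed, the first term has mean at most $C\rho n^{1/2}$ and changes by at most $C\rho$ when one subject changes, so the bounded differences inequality applies. For the second, apply Hoeffding's inequality at the times $j/n$. Between these times the sum changes by at most $C\rho\log n$, by Step 4 and $dV_i=dM_i-\widehat\alpha_iV_i\,du$.

Consequently (7) gives
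$$|\mathcal M_t(e_\omega)|\le CJ\rho^4(rx)^{1/2}+CJ\rho^2\le C\xi.$$
Combining these bounds with (9) and Step 5 proves the lemma. ∎

**Proof of Theorem 1** Write the bound of Lemma 5 as $\kappa\{L_n(\omega,t)+L_n(\omega',t)\}+\Xi$, with $\kappa=C\delta$ and $\Xi=C\xi/\delta$. Choose $\delta_0$ so that $\kappa\le1/5$.

Integrate this bound against $\phi$. In (3), compare $\omega^{(l)}$ with any $\omega\in W$ to obtain
$$(1-\kappa)L_n^\phi(\omega^{(l)})\le(1+\kappa)L_n^\phi(\omega)+2\kappa L_n^\phi(\omega^{(l-1)})+2\Xi.$$
Here $2\kappa/(1-\kappa)\le1/2$ and $L_n^\phi(0)\le nB^2$. After $\lceil\log_2n\rceil$ steps,
$$L_n^\phi(\widehat\omega_\phi)\le\frac{(1+\kappa)\inf_WL_n^\phi+2\Xi}{1-3\kappa}+B^2.\tag{15}$$
Lemma 3 gives (4).

On $[t^-,t]$ the Breslow estimators are constant, while $\Lambda_i$ and the prespecified candidates are $B$-Lipschitz. Hence
$$|L_n(\omega,t)-L_n(\omega,t^-)|\le Cb^2\qquad(\omega\in W).\tag{16}$$
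Inequalities (15) and (16), with Lemma 3, give (5).

For (6), let $\omega^*\in W$ attain $L^*=\inf_\Omega L_n^{\rm S}$. Lemma 5 gives $Q_n(\omega^*,\widehat\omega(t),t)\le(1+\kappa)L^*+\Xi$ on $\mathcal T$. By the definition of $\widehat\omega_{\rm S}$, the same bound holds with $\widehat\omega_{\rm S}$ in place of $\omega^*$. A second use of Lemma 5 gives, for $t\in\mathcal T$,
$$(1-\kappa)L_n(\widehat\omega_{\rm S},t)\le(1+\kappa)\{L^*+L_n(\widehat\omega(t),t)\}+2\Xi .$$
Now apply (5), the inequality $\inf_\omega L_n(\omega,t)\le L^*$, and (16). ∎

**Proof of Theorem 2** Every oracle loss is at most $nB^2$, so the hypothesis implies $\xi=o(n)$. Apply Theorem 1 with a constant $\delta$ and divide by the oracle loss. Let $n\to\infty$ and then $\delta\to0$. ∎

**Proof of Proposition 1** (a) Taking $\omega=0$ in C5 and integrating the tail gives $\mathbb E\|\mu(1)\|^2\le Cn^{1/2}K^2$. Thus $a_n\le R_n(0,1)=O_p(n^{1/2}K^2)$, contrary to C6. Given the covariates, $\mu_i(t)$ is stochastically dominated by a standard exponential variable. Hence $a_n^*\le\sup_tR_n(0,t)\le2n$, contrary to C7.

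(b) Let $\mathbf Z=(Z_1,U)$ consist of two independent fair signs. Suppose there is no censoring before time 1, and let the failure time satisfy
$$\mathbb P(T>t\mid\mathbf Z)=e^{-t}(1+\theta Ut),\qquad0\le t\le1,\tag{17}$$
with $\theta=n^{-1/8}$. Fit the Cox model in $Z_1$ by partial likelihood over $\beta\in[-1,1]$. The covariates are bounded with identity covariance, and the at-risk probabilities and information are bounded below. So C1–C4 hold.

Let $n_\pm$ count the subjects with $Z_1=1$, $U=\pm1$ and $X=1$. These subjects share one fitted curve, while their two true cumulative hazards differ by at least $2\theta t$. Therefore $L_n(\omega,t)\ge2\theta^2t^2\min(n_+,n_-)$. It follows that $a_n\ge cn^{3/4}$ w.h.p., and C6 holds.

Marginally, $T$ has unit hazard on $[0,1]$ and is independent of $Z_1$. The centered log partial likelihood, divided by $n$, thus converges uniformly to a function uniquely maximized at zero, and the fitted curves converge uniformly to $t$ (Andersen and Gill, 1982). When $\sum_iY_i(1)\ge cn$, deleting one subject changes this normalized criterion and the Breslow estimator by $O(1/n)$, uniformly in $\beta$. Hence all delete-one curves also converge uniformly to $t$.

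The CV process divided by $n$ therefore converges, uniformly in $(\omega,t)$, to
$$\mathbb E\{N(t)-\omega(X\wedge t)\}^2=1-e^{-t}-2\omega(1-\omega)\int_0^tue^{-u}\,du .$$
This limit increases in $t$, and for each $t>0$ it is uniquely minimized at $\omega=1/2$. All three weights thus tend to $1/2$. At these weights, $L_n/n$ tends to $\mathbb E(X\wedge t)^2/4$ uniformly in $t$. Since $\sup_tL_n(1,t)=o_p(n)$, the three ratios diverge. ∎

**Proof of Proposition 2** We use the following consequence of Hoeffding's inequality and a union bound. If a random vector in $\mathbb R^n$ has coordinates bounded by $A\ge1$, then some average of $\lceil CA^2J^4\log n\rceil$ of its possible values is within $J^{-2}$ of its mean in maximum norm.

(a) Use the net $\mathcal V$ from the proof of Lemma 2, which is computed from the covariates. W.h.p., $\sum_k\omega_k\widehat\Lambda_k(t)\le A_0=2e^BJ\rho$ on $W$. Replacing each linear predictor by its net point changes $G_{i\omega}(t)$ by at most $CJ\rho^2/n\le CJ^{-2}$.

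The resulting vector is a convex combination of zero and the vectors $A_0(e^{v_i})_i$, $v\in\mathcal V$. It is therefore within $J^{-2}$ of an average $y$ of $\lceil CJ^6\rho^4\log n\rceil$ such vectors. The cumulative censoring hazard is common to all subjects and lies in $[0,B]$, so it is within $J^{-2}$ of a multiple $\gamma\in[0,B]$ of $J^{-2}$. Let $\mathcal H$ consist of all vectors $(e^{-\gamma-y_i})_i$. Counting them gives the stated bound.

(b) Each vector $(\mathbf Z_i^\top\beta_j)_i$ is a convex combination of zero and $\pm B$ times the columns of the design. It is within $J^{-2}$ of an average of $\lceil C\zeta^2J^4\log n\rceil$ of these $2p+1$ vectors.

On $[-B\zeta,B\zeta]^s$, approximate $F_t$ within $CJ^{-2}$ by a step function on cubes of side $J^{-2}$, with values in $\{J^{-2},2J^{-2},\dots,1\}$. The number of such functions has logarithm $O\{(\zeta J^2)^s\log J\}$. Let $\mathcal H$ consist of all compositions of a step function with $s$ averages. ∎

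**Proof of Theorem 3** Parts (a) and (c) use a hidden sign. Let a covariate $Z_*$ be uniform on $n^3$ points, independently of the other covariates, and set $U=\sigma(Z_*)$ for a sign function $\sigma$. Give $\sigma$ the uniform prior.

The sampled values of $Z_*$ are distinct with probability $1-O(1/n)$. Up to this error in total variation, the $U_i$ under the prior mixture are independent fair signs, independent of all covariates. A probability bound under the mixture then holds for at least one $\sigma$.

We retain only those $\sigma$ whose average is at most $1/n$ in absolute value, which discards prior mass $o(1)$. Under each retained $\sigma$, the law of $(U_i)_{i\le n}$ is within $o(1)$ of that of fair signs in total variation. The orders of the oracle losses found below therefore hold under every member of the family.

(a) Let $Z_1$ be Bernoulli with mean $\nu/n$. Subjects with $Z_1=0$ have unit hazard. Those with $Z_1=1$ follow (17), with $\theta\in\{1/8,1/4\}$. The candidates are $t$ and $2^{-Z_1}t$.

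For $\mathcal H$, list the vectors $(H_i(j/n))_i$ over all $j$, both values of $\theta$, and all sign patterns of the subjects with $Z_1=1$. Then A1–A3 hold with $\ell=O(\nu)$.

On $\{Z_1=1\}$ the averaged curve is $wt$, where $w=\omega_1+\omega_2/2$. The loss on $\{Z_1=0\}$ vanishes if $\omega_1+\omega_2=1$, which permits any $w\in[1/2,1]$. Write $X_t=X\wedge t$, and let $\phi$ be the measure defining $L$. The loss on $\{Z_1=1\}$, divided by $\nu$, converges uniformly in $w\in[0,3/2]$ to
$$\mathcal R_\theta(w)=\int\mathbb E\{(1-w)X_t-\log(1+\theta UX_t)\}^2\,d\phi(t).$$
Put $k(y)=\{(1+y)\log(1+y)+(1-y)\log(1-y)\}/2$. Integration by parts using (17) gives
$$\mathbb E\{X_t\log(1+\theta UX_t)\}=\int_0^te^{-u}k(\theta u)\,du,\qquad\mathbb EX_t^2=\int_0^t2ue^{-u}\,du .$$
The function $k$ is strictly increasing on $[0,1)$, with $0\le k(y)\le y^2$. Hence the strictly convex quadratic $\mathcal R_\theta$ has its minimizer $w_\theta$ in $(1/2,1)$, and $w_{1/8}\ne w_{1/4}$. Its minimum is positive, because $U$ is not a function of $X_t$. The oracle loss is thus $\nu\{\mathcal R_\theta(w_\theta)+o_p(1)\}$.

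Averaging (17) over $U$ gives $e^{-t}$. The two mixtures therefore give the data the same law, up to $o(1)$ in total variation. For one value of $\theta$, the rule has $|\check w-w_\theta|\ge|w_{1/8}-w_{1/4}|/2$ with probability at least $1/2-o(1)$. This proves the first assertion.

For $\nu=n$, use instead one Cox candidate fitted to an additional independent fair sign, with $\beta\in[-1,1]$. Its curve converges uniformly to $t$, as in Proposition 1. The same argument applies with $w=\omega$.

(b) This is a hypercube construction of the kind used in aggregation (Tsybakov, 2003). Let $c_1>0$ be small, $s=\min(K-1,\lfloor c_1n^{1/2}\rfloor)$, and let $Z_1,\dots,Z_s$ be independent fair signs. Candidate $k\le s$ is $t(1+Z_k/2)$, and the others equal $t$. For $\sigma\in\{0,1\}^s$, take
$$\lambda=1+c_1n^{-1/2}\sum_k\sigma_kZ_k .$$
The weights $2c_1n^{-1/2}\sigma_k$, completed to sum to one by a candidate $t$, give zero loss. By Hoeffding's inequality, $\max_i|\lambda_i-1|\le n^{-1/5}$ w.h.p. Thus A3 holds with the $n$ constant vectors having entries $j/n$, $1\le j\le n$.

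Two sample laws differing in one coordinate of $\sigma$ have Kullback–Leibler divergence at most $n\sup(\lambda-\lambda')^2/\lambda'\le2c_1^2$. Their total variation distance is therefore at most $1/2$. Under this bound, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that any estimator of $\sigma$ has expected Hamming error at least $s/4$ for some $\sigma$. Estimate $\sigma_k$ by rounding $n^{1/2}\check\omega_k/(2c_1)$ to the nearer of 0 and 1. For some $\sigma$, at least $s/8$ coordinates are then wrong with probability at least $1/8$.

The matrix $n^{-1}\sum_iI(X_i=1)(1,\mathbf Z_i^\top)^\top(1,\mathbf Z_i^\top)$ has mean at least $e^{-2}$ times the identity. Its expected squared Frobenius deviation is at most $(s+1)^2/n\le4c_1^2$. For small $c_1$, its least eigenvalue is thus at least $e^{-2}/2$ with probability at least $15/16$.

Let $\check\lambda_i$ be the averaged hazard. Each wrong coordinate contributes an error of at least $c_1n^{-1/2}/2$ to the coefficient of $Z_k$. On the intersection of the two events,
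$$L(\check\omega)\ge\tfrac13\sum_{i:X_i=1}(\lambda_i-\check\lambda_i)^2\ge cs .$$

(c) Fix a large $K$ and a small $\kappa>0$, and put $\theta=n^{-1/8}$. Let $b_j(t)=\sin^3(2\pi Kt)$ on $[(j-1)/K,j/K]$, and let it vanish elsewhere. For an unknown $j\in\{1,\dots,K\}$, take
$$\mathbb P(T>t\mid Z_*)=e^{-\kappa t}\{1+\theta Ub_j(t)\},\qquad G_k(t)=\kappa t+\theta\sum_{l\ne k}b_l(t).$$
For large $n$, all hazards are uniformly Lipschitz and lie in $[\kappa/2,2\kappa]$. Condition A3 holds with the constant vectors from (b).

The weight concentrated on candidate $j$ has error at most $\theta+O(\theta^2)$ everywhere. Thus $\inf L_n^{\rm S}\le n\theta^2\{1+o(1)\}$.

For any $\omega$, put $s=\|\omega\|_1$. At the two times where $b_j(t)=\pm1$, the error is
$$\kappa(1-s)t\mp\theta(s-\omega_j)-\log(1\pm\theta U).$$
Over a fair sign $U$, the last term has mean $O(\theta^2)$ and variance at least $\theta^2$. Both times are at least $1/(4K)$, so $\kappa t\ge\theta$ for large $n$. At one of the two times, the first two terms have the same sign. Their sum then has absolute value at least $\theta(|1-s|+s-\omega_j)$, which is at least $\theta(1-K^{-1/2})$ whenever $\omega_j\le sK^{-1/2}$.

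For each value of $U$, there are $n\{e^{-\kappa}/2+o_p(1)\}$ subjects with $X_i=1$. Hence, uniformly in $\omega$,
$$L_n^{\rm S}(\omega)\ge\{1-o_p(1)\}\,n\theta^2e^{-\kappa}\big\{1+(1-K^{-1/2})^2I(\omega_j\le sK^{-1/2})\big\}.$$
In particular, the oracle loss has exact order $n\theta^2=n^{3/4}$.

Now draw $j$ uniformly. Averaging over $U$ removes $j$ from the survival function, so under the mixture the data are independent of $j$, up to $o(1)$ in total variation. At most $K^{1/2}$ coordinates of $\check\omega$ exceed $\|\check\omega\|_1K^{-1/2}$. The indicator above therefore equals one at $\check\omega$ with probability at least $1-K^{-1/2}-o(1)$. Taking $K$ large and $\kappa$ small completes the proof. ∎
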